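\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PB}{\operatorname{PB}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}

\title{Stabilizing Matrices for the Probability of Tiered Benefit:\\ Sharp Limits on Coverage and an Arcsine Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{stabilized one-step} (S1S) procedure of \citet{deAguas} estimates both bounds on the probability of tiered benefit at once, weighting each correction by an inverse square-root covariance matrix. With scalar weights, confidence limits stay valid however ties are broken and however slowly the underlying rules are learned. We ask how much of this protection survives with matrices. At a nonexceptional law with a linear margin, coverage holds if the outcome model is learned faster than $n^{-1/6}$, and it can tend to zero at every slower rate. At an exceptional law the answer depends on one angle $\omega$. For accurate learners, the worst-case excess error of the lower limit with critical value $z$ is of exact order $\omega$ and is at most $\omega e^{-z^2/2}/(2\pi)$, a bound that is attained. In a randomized trial analyzed with ordinary cell frequencies, the estimator can lose root-$n$ consistency. Its uncertainty region then misses the true probability of benefit with limiting probability at least $\pi^{-1}\arccos\sqrt{t_0}$ at every nominal level, where $t_0$ is the share of the initial batch. Finally, when $\omega>0$, under mild conditions no other continuous whitening of the corrections restores validity for all consistent learners. Separate scalar weights do, and we bound their joint coverage from both sides.
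\end{abstract}

\section{Introduction}

The share of individuals who would reach a better outcome tier with treatment than without it is a counterfactual quantity, and data can only bound it. The bounds average maxima and minima of conditional probabilities. To estimate them, one must learn \textit{rules} that say which argument is active at each covariate value. When two arguments tie with positive probability, the law is called \textit{exceptional} \citep{Robins}. The learned rules then need not settle, and regular estimation is in general impossible \citep{Hirano}.

\citet{LvdL16,LvdL18} handle this difficulty sequentially. They learn a rule from past units, evaluate it on the next unit, and divide by the estimated standard deviation. This gives two protections. The studentized noise is asymptotically Gaussian however the ties are broken. Also, a wrong rule can only lower the estimate of a maximum, so a lower confidence limit survives slow or failed learning.

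A pair of bounds is a vector. For the \textit{probability of tiered benefit}, \citet{deAguas} therefore replace the scalar weights by $2\times2$ \textit{stabilizing matrices}. The weighted noise is again asymptotically Gaussian, and the corrections still err outwards on average. However, the estimate is recovered by inverting a random matrix, and this step mixes the two bounds. This raises the question we study: \textit{when do stabilizing matrices keep the two protections, and how much coverage is lost when they do not?}

\paragraph{Settings:} We consider one stratum, a binary exposure with known propensity score, and an outcome with $K\geq2$ ordered tiers. A known propensity score removes the second-order remainder of the corrections, which isolates the effect of the weights. The law of the data is fixed as the sample grows.

\paragraph{Applied motivation:} In the application of \citet{deAguas}, the lower confidence limit is the share of schoolchildren certified to move up a test tier because of medication. An error that inflates it overstates the case for treatment. Our main example combines two features that are plausible in such data: a subgroup that is immune to treatment, and a categorical covariate with many rare levels, such as a school identifier.

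\paragraph{Main contribution:} We show that the mixing of the bounds is driven by one number per matrix, its \textit{tilt}. When the tilt changes along the sample, the bias of the upper bound leaks into the lower bound, with either sign. The direction in which the Gaussian noise is read also becomes dependent on that noise. From these two effects we obtain a sharp rate threshold at nonexceptional laws (Proposition~\ref{p:rate}), bounds of matching order on the worst-case error at exceptional laws (Proposition~\ref{p:aperture}), and an arcsine law (Proposition~\ref{p:arcsine}). In particular, the 95\% guarantee stated in Section~5 of \citet{deAguas} does not follow from the conditions given there. Proposition~\ref{p:weights} shows that the obstruction applies to every continuous whitening, and not only to the symmetric square root.

\paragraph{Related literature:} A matrix-weighted mean can leave the convex hull of its inputs \citep{Chamberlain,James}. In multivariate meta-analysis, differences among covariance matrices are what let one outcome influence the estimate for another \citep{Copas}. Our Proposition~\ref{p:identity} is an elementary instance of this mechanism. Covariate-assisted bounds that are valid for arbitrary learners can be obtained by sample splitting \citep{Ji}.

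Inverse square-root matrices also stabilize estimators in adaptive experiments \citep{Leiner}. That literature recognizes that a Gaussian limit with a random normalizer yields confidence ellipsoids, which can be projected onto coordinates \citep{Zhang}. In adaptive linear regression, the scaled error of one coordinate can grow like the square root of the dimension \citep{Khamaru,Lin}. Those lower bounds cover all estimators and give orders of magnitude, whereas we obtain exact worst-case tail probabilities for the stabilized estimator. The closest precedent for that calculation is the maximal level $\alpha+e^{-z^2/2}/4$ of a test whose sample size is changed at an interim look \citep{Proschan}, which rests on the same planar geometry. To our knowledge, the effect of matrix weights on corrections with a signed bias has not been analyzed.

\section{The stabilized estimator and its tilt}\label{s:setup}

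Let $O_i=(W_i,A_i,Y_i)$, $i\leq n$, be independent draws from $P^*$. Here $W$ is a covariate, $A\in\{0,1\}$ is the exposure, and $Y\in\{1,\dots,K\}$ is the outcome tier. The potential outcomes are independent of $A$ given $W$, and $\PB:=\pr(Y^1>Y^0)$. The following assumption holds throughout.

\begin{assumption}[Known propensity score]\label{a:prop}
The function $p(w):=\pr(A=1\mid W=w)$ is known and bounded away from $0$ and $1$.
\end{assumption}

For $1\leq k<K$, let
\[
R_k(w):=\pr(Y=k\mid W=w,A=0),\qquad S_k(w):=\pr(Y>k\mid W=w,A=1).
\]
Write $\eta:=(R_k,S_k)_{k<K}$, $g_k:=R_k+S_k-1$ and $h_k:=R_k-S_k$. The bounds of \citet{deAguas} are $\Lambda\leq\PB\leq\Upsilon$, where
\[
\Lambda:=\sum_k\E\max\{0,g_k(W)\},\qquad \Upsilon:=\sum_k\E\min\{R_k(W),S_k(W)\},\qquad \Psi:=(\Lambda,\Upsilon)^\top .
\]
For $K\geq3$ they can be wider than the sharp bounds of \citet{Lu}. If $K=2$ and treatment harms nobody, then $\PB=\Lambda$.

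A \textit{rule} $\rho=(\lambda_k,\upsilon_k)_{k<K}$ is a collection of $\{0,1\}$-valued functions of $w$. Given a rule and a candidate $\wh\eta$ with values in $[0,1]$, define
\[
\phi_k^R:=\wh R_k(W)+\frac{1-A}{1-p(W)}\big(\I[Y=k]-\wh R_k(W)\big),\qquad
\phi_k^S:=\wh S_k(W)+\frac{A}{p(W)}\big(\I[Y>k]-\wh S_k(W)\big).
\]
The corrected prediction for one unit, or \textit{score}, is the bounded vector
\[
\psi(O;\wh\eta,\rho):=\Big(\sum_k\lambda_k(\phi_k^R+\phi_k^S-1),\ \ \sum_k\big[\phi_k^R-\upsilon_k(\phi_k^R-\phi_k^S)\big]\Big)^\top .
\]
We denote its covariance matrix under $P^*$ by $\Sigma(\wh\eta,\rho)$.

Fix $t_0\in(0,1)$. The initial batch has size $l=\lfloor t_0n\rfloor$, and $N:=n-l$. Sums and maxima over $j$ run through $l\leq j<n$. A \textit{learner} produces a candidate $\wh\eta_j$ from $\mathcal F_j:=\sigma(O_1,\dots,O_j)$, and may depend on $n$. Its rule $\rho_j$ is given by $\lambda_{jk}=\I[\wh g_{jk}>0]$ and $\upsilon_{jk}=\I[\wh h_{jk}>0]$. Put $\psi_j:=\psi(O_{j+1};\wh\eta_j,\rho_j)$ and $\Sigma_j:=\Sigma(\wh\eta_j,\rho_j)$. Since $\phi_k^R$ and $\phi_k^S$ have conditional means $R_k(W)$ and $S_k(W)$,
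\begin{equation}\label{e:decomp}
\psi_j=\Psi+(-a_j,b_j)^\top+\xi_j,\qquad \E[\xi_j\mid\mathcal F_j]=0,
\end{equation}
with the nonnegative \textit{regrets}
\[
a_j:=\sum_k\int|g_k|\,\I\big[\lambda_{jk}\neq\I[g_k>0]\big]\,dP^*_W,\qquad
b_j:=\sum_k\int|h_k|\,\I\big[\upsilon_{jk}\neq\I[h_k>0]\big]\,dP^*_W .
\]

Let $\wh\Sigma_j$ be the empirical covariance matrix of $\psi(O_i;\wh\eta_j,\rho_j)$, $i\leq j$, replaced by $\Id$ if it is singular. The S1S estimator is defined by
\[
T_j:=\wh\Sigma_j^{-1/2},\qquad M:=\sum_jT_j,\qquad (\wh\Lambda,\wh\Upsilon)^\top:=M^{-1}\sum_jT_j\psi_j,\qquad \wh\Omega:=NM^{-2}.
\]
Its uncertainty region is $\mathcal I_n:=[\wh\Lambda-\wh s,\wh\Upsilon+\wh s]$, where $\wh s$ is the $1-\alpha/2$ quantile of $\max\{G_1,-G_2\}$ for $G\sim N(0,\wh\Omega)$. As the scores are bounded, $\|M^{-1}\|=O(1/n)$ and $\wh s=O(n^{-1/2})$. The studentized lower bound is $t_n:=(\wh\Lambda-\Lambda)/\wh\Omega_{11}^{1/2}$.

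The printed algorithm of \citet{deAguas} uses the batch average of the plug-in predictions where $\psi_j$ uses the prediction for unit $j+1$. We use $\psi_j$ because it has the martingale structure \eqref{e:decomp} on which their derivation relies. Our two counterexamples to coverage hold for both versions (Appendix~\ref{app:printed}).

For comparison, let $\wh\sigma_{ji}^2$ be the $i$th diagonal entry of $\wh\Sigma_j$. The \textit{scalar} S1S estimator of coordinate $i$ and its standard error are
\begin{equation}\label{e:scalar}
\wh\Psi^{\rm sc}_i:=\frac{\sum_j\psi_{ji}/\wh\sigma_{ji}}{\sum_j1/\wh\sigma_{ji}},\qquad {\rm se}_i:=\frac{\sqrt N}{\sum_j1/\wh\sigma_{ji}} .
\end{equation}

\begin{definition}
A learner is \emph{consistent} if $\max_j\|\wh\eta_j-\eta\|_{L^2(P_W^*)}$ and $\max_j\|\wh\Sigma_j-\Sigma_j\|$ tend to zero in probability, and $\pr(\wh\Sigma_j\succeq c\Id\text{ for all }j)\to1$ for some $c>0$. It is \emph{accurate} if, in addition, $N^{-1/2}\sum_j(a_j+b_j)\to0$ in probability.
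\end{definition}

Under Assumption~\ref{a:prop}, consistent learners meet the remainder, covariance and boundedness conditions in Appendix~A.4 of \citet{deAguas}.

\begin{definition}
The \emph{tilt} of a positive definite $2\times2$ matrix $\Sigma$ is
\[
\kappa(\Sigma):=\frac{\Sigma_{12}}{\Sigma_{11}+\sqrt{\det\Sigma}}.
\]
The direction associated with a tilt $\kappa$ is $u(\kappa):=(1,\kappa)^\top/\sqrt{1+\kappa^2}$.
\end{definition}

\begin{proposition}\label{p:identity}
Let $\kappa_j:=\kappa(\wh\Sigma_j)$, $q_j:=(T_j)_{22}/M_{22}$, $\bar\kappa:=\sum_jq_j\kappa_j$ and $\gamma:=M_{22}^2/\det M$. Then
\begin{align}
(M^{-1}T_j)_{12}&=-\gamma\,q_j(\kappa_j-\bar\kappa),\label{e:weight}\\
t_n&=\Big\langle u(\bar\kappa),\ N^{-1/2}\sum_jT_j(\psi_j-\Psi)\Big\rangle.\label{e:pivot}
\end{align}
If all the $\kappa_j$ are equal, then $\wh\Lambda=\wh\Psi_1^{\rm sc}$ and $\wh\Omega_{11}^{1/2}={\rm se}_1$.
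\end{proposition}

The proof is in Appendix~\ref{app:identity}.

Equation \eqref{e:weight} gives the weight that $\wh\Lambda$ puts on the $j$th \textit{upper}-bound score. These weights sum to zero, so a constant upper regret is harmless. A regret that changes with $j$ adds to $\wh\Lambda$ the \textit{leak}
\begin{equation}\label{e:leak}
L_n:=-\gamma\sum_jq_j(\kappa_j-\bar\kappa)\,b_j ,
\end{equation}
which can have either sign. Equation \eqref{e:pivot} shows a second effect. Even without regret, $t_n$ projects the noise onto a direction that depends on the same data.

\section{Coverage at a nonexceptional law}\label{s:nonexc}

Here the rules converge, so the tilts are nearly constant. We control near-ties by a margin condition in the style of \citet{Audibert}.

\begin{assumption}[Linear margin]\label{a:margin}
For some $C$, all $k$ and all $t>0$, one has $\pr(|g_k(W)|\leq t)+\pr(|h_k(W)|\leq t)\leq Ct$. The matrix $\Sigma^*:=\Sigma(\eta,\rho^*)$ is positive definite, where $\rho^*$ is the rule induced by $\eta$.
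\end{assumption}

We say that a learner has \textit{rate} $r_n$ if $\max_j(\|\wh\eta_j-\eta\|_\infty+\|\wh\Sigma_j-\Sigma_j\|)=O_\pr(r_n)$.

\begin{proposition}\label{p:rate}
Let $r_n\to0$.
\begin{enumerate}
\item If $n^{1/6}r_n\to0$, then under Assumption~\ref{a:margin} every learner with rate $r_n$ satisfies
\[
\liminf_n\pr\big([\Lambda,\Upsilon]\subseteq\mathcal I_n\big)\geq1-\alpha/2 .
\]
\item There is a population with $K=2$ that satisfies Assumption~\ref{a:margin} and has the following property. Whenever $n^{1/6}r_n\to\infty$, some learner with rate $r_n$ gives $\pr(\PB\in\mathcal I_n)\to0$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rate}.

The regret is of order $r_n^2$ and the tilt drifts by order $r_n$, so the leak is of order $r_n^3$. Making the regret itself negligible would require $r_n=o(n^{-1/4})$. The matrices thus keep part of the protection against slow learning. Scalar weights need no rate at all.

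\section{Coverage at an exceptional law}\label{s:exc}

Call a rule \textit{optimal} if $\lambda_k=\I[g_k>0]$ wherever $g_k\neq0$, and $\upsilon_k=\I[h_k>0]$ wherever $h_k\neq0$. Optimal rules differ only in how they break ties, and they all have zero regret.

\begin{definition}
Let $\cS$ be the set of positive definite matrices of the form $\Sigma(\eta,\rho)$ with $\rho$ optimal. The \emph{aperture} of $P^*$ is
\[
\omega:=\sup_{\Sigma,\Sigma'\in\cS}\big|\arctan\kappa(\Sigma)-\arctan\kappa(\Sigma')\big|\in[0,\pi].
\]
\end{definition}

\begin{assumption}[Nondegeneracy]\label{a:int}
The set $\cS$ is nonempty, and $R_k(W),S_k(W)\in(0,1)$ almost surely for all $k<K$.
\end{assumption}

We first isolate the effect of tie-breaking. Let $\bar\Phi$ be the standard Gaussian tail function, and let
\[
V(z):=\sup_{\text{accurate learners}}\ \limsup_n\ \pr(t_n>z).
\]
This is the worst-case probability that the limit $\wh\Lambda-z\wh\Omega_{11}^{1/2}$ exceeds $\Lambda$. With scalar weights, the corresponding probability tends to $\bar\Phi(z)$ for every accurate learner.

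\begin{proposition}\label{p:aperture}
Under Assumption~\ref{a:int}, for every $z>0$,
\[
\frac{\omega}{6\pi}\,e^{-2z^2/3}\ \leq\ V(z)-\bar\Phi(z)\ \leq\ \frac{\omega}{2\pi}\,e^{-z^2/2}.
\]
Hence the nominal level holds for all accurate learners if and only if $\omega=0$. The upper bound is an equality if $W$ has no atoms and $\Sigma(\eta,\rho)=0$ for some optimal rule $\rho$.
\end{proposition}

The proof is in Appendix~\ref{app:aperture}.

The learners in the lower bound are constructed from $P^*$. They have zero regret and uniform error at most $1/n$, so no root-$n$ accuracy requirement excludes them. At $z=1.96$ the two sides differ by a factor below six. The upper bound also gives a repair for accurate learners: since $\omega\leq\pi$, one always has $V(1.96)<0.099$ and $V(2.55)<0.025$.

\paragraph{Example 1:} Let $K=3$, let $W$ be uniform and independent of the other variables, and let $p$ be constant. Suppose $Y^0$ is uniform on $\{1,2\}$ and $Y^1$ is uniform on $\{1,3\}$. Every rule is then optimal, the upper bound in Proposition~\ref{p:aperture} is attained, and $\omega\geq\arcsin\sqrt p$ (Appendix~\ref{app:aperture}). For $p=3/4$, the nominal error $0.025$ becomes $V(1.96)>0.049$.

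\medskip
A zero aperture is a rigid condition.

\begin{proposition}\label{p:zero}
Suppose Assumption~\ref{a:int} holds and $W$ has no atoms. The following are equivalent:
\begin{enumerate}
\item $\omega=0$;
\item all matrices in $\cS$ have the same correlation;
\item the matrices in $\cS$ are all diagonal, or are all proportional.
\end{enumerate}
They fail if the event $\{g_1(W)=0,\ R_1(W)<1/2,\ \sum_{k<K}R_k(W)<1\}$ has positive probability.
\end{proposition}

The proof is in Appendix~\ref{app:zero}. The immune subgroup in the simulation design of \citet{deAguas} produces this event in both strata.

The same geometry applies to a vector of any length. We state the result for Gaussian scores, with $T_j$, $M$ and the studentized first coordinate $t_n$ defined as before.

\begin{proposition}\label{p:dim}
Let $d\geq2$, $r\geq1$ and $z>0$. Suppose $\psi_j\mid\mathcal F_j\sim N_d(\Psi,\Sigma_j)$, where $\wh\Sigma_j=\Sigma_j$ is $\mathcal F_j$-measurable and has condition number at most $r^2$. The supremum of $\pr(t_n>z)$ over all $N$ and all such sequences is
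\[
\pr\Big(\max_{u\in U_r}\langle u,Z\rangle>z\Big),\qquad U_r:=\Big\{u:\|u\|=1,\ u_1\geq\frac{2\sqrt r}{1+r}\Big\},\qquad Z\sim N_d(0,\Id).
\]
If the condition number is unrestricted, the supremum of $\pr(|t_n|>z)$ is $\pr(\chi^2_d>z^2)$.
\end{proposition}

The proof is in Appendix~\ref{app:dim}. Without restrictions on the covariances, the critical value obtained by projecting the confidence ellipsoid therefore cannot be lowered, even for one prespecified coordinate.

We now let ties and regret act together. The next example uses a standard learner that knows nothing about $P^*$.

\paragraph{Example 2:} Let $K=2$, $p=1/2$ and $\beta\in(0,1/2)$. The covariate is discrete, and its levels form three groups of probability $1/3$ each.
\begin{itemize}
\item One \textit{immune} level has $Y^0=Y^1$, equal to $2$ with probability $1/4$.
\item One \textit{responsive} level has $(Y^0,Y^1)=(1,2)$.
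\item The \textit{rare} levels $w=1,2,\dots$ have probabilities $\mu_w\propto w^{-1/(1-\beta)}$ and $Y^0=Y^1=1$.
\end{itemize}
Nobody is harmed, and $\PB=\Lambda=1/3$. The learner estimates $R_1(w)$ and $S_1(w)$ by sample frequencies within each level and arm, with $0/0:=0$.

\begin{proposition}\label{p:arcsine}
In Example 2 the learner is consistent, and the scalar pivot $(\wh\Psi_1^{\rm sc}-\PB)/{\rm se}_1$ converges in distribution to $N(0,1)$. With stabilizing matrices, $n^\beta(\wh\Lambda-\PB)$ converges in distribution to a variable $L$ with
\[
\pr(L=0)=\frac2\pi\arcsin\sqrt{t_0},\qquad \pr(L>0)=\pr(L<0)=\frac1\pi\arccos\sqrt{t_0}.
\]
Consequently, for every $\alpha\in(0,1)$,
\[
\liminf_n\pr(\PB\notin\mathcal I_n)\geq\frac1\pi\arccos\sqrt{t_0}.
\]
If $\wh s$ is enlarged to any deterministic $s_n$ with $n^{1/2}s_n\to\infty$ and $n^{\beta}s_n\to0$, the probability of missing $\PB$ converges to exactly this value.
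\end{proposition}

The proof is in Appendix~\ref{app:arcsine}.

The rule on the immune level follows the sign of a random walk, and the tilt switches with it. Meanwhile the upper regret falls as rare levels are discovered. The two produce a leak whenever the limiting Brownian motion changes sign after the initial batch. For $t_0=0.4$, the share used in the simulations of \citet{deAguas}, the bound is $0.282$. It drops to $0.05$ only when the initial batch holds more than $97.5\%$ of the sample.

\section{Coverage with other weights}\label{s:other}

The symmetric square root is only one way to standardize a vector, and one might hope that another avoids the leak. Let $\tau$ be a continuous map from positive definite matrices to $2\times2$ matrices, such that every convex combination of its values is invertible. Examples are $\Sigma^{-1/2}$, $\Sigma^{-1}$ and the inverse Cholesky factors. Let $(\wh\Lambda^\tau,\wh\Upsilon^\tau)$ be the estimator with $T_j=\tau(\wh\Sigma_j)$. We call $\tau$ a \textit{whitening} if $\tau(\Sigma)\,\Sigma\,\tau(\Sigma)^\top=\Id$ for all $\Sigma$. This is the property that gives the weighted noise a standard bivariate Gaussian limit.

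\begin{proposition}\label{p:weights}
Suppose Assumption~\ref{a:int} holds and $W$ has no atoms. Suppose also that $\pr(g_k(W)\neq0)>0$ for some $k$, and that $\pr(h_k(W)\neq0)>0$ for some $k$.
\begin{enumerate}
\item If the second columns of $\tau(\Sigma)$, $\Sigma\in\cS$, are not all parallel, some consistent learner gives $\sqrt n(\wh\Lambda^\tau-\Lambda)\to+\infty$ in probability.
\item If the first columns are not all parallel, some consistent learner gives $\sqrt n(\wh\Upsilon^\tau-\Upsilon)\to-\infty$ in probability.
\item If $\omega>0$, every whitening falls under (i) or (ii).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:weights}.

In cases (i) and (ii), a region with margins of order $n^{-1/2}$ contains $[\Lambda,\Upsilon]$ with probability tending to zero. To avoid both cases, $\tau$ must equal a fixed matrix times a diagonal one on $\cS$. The fixed matrix cancels from the estimator, which leaves a separate scalar weight for each bound.

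This leads to the region $\mathcal I_n^{\rm sc}:=[\wh\Psi_1^{\rm sc}-z\,{\rm se}_1,\ \wh\Psi_2^{\rm sc}+z\,{\rm se}_2]$. The validity of each endpoint is due to \citet{LvdL16,LvdL18}. The two pivots need not be jointly Gaussian, but the interpolation argument of \citet{Slepian} still controls their joint coverage. Let $\varrho_j$ be the correlation of $\Sigma_j$. Let $H_z(\varrho):=\pr(G_1\leq z,\,-G_2\leq z)$ for standard jointly Gaussian variables with correlation $\varrho$.

\begin{proposition}\label{p:scalar}
Consider any learner, consistent or not, with $\max_{i,j}|\wh\sigma_{ji}^2-(\Sigma_j)_{ii}|\to0$ in probability and $\pr(\min_{i,j}(\Sigma_j)_{ii}\geq c)\to1$ for some $c>0$. Fix $\varrho\in[-1,1]$ and $z>0$.
\begin{enumerate}
\item If $\pr(\max_j\varrho_j\leq\varrho)\to1$, then $\liminf_n\pr([\Lambda,\Upsilon]\subseteq\mathcal I_n^{\rm sc})\geq H_z(\varrho)$.
\item If $\pr(\min_j\varrho_j\geq\varrho)\to1$ and the learner is accurate, then $\limsup_n\pr([\Lambda,\Upsilon]\subseteq\mathcal I_n^{\rm sc})\leq H_z(\varrho)$.
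\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scalar}.

Choose $z$ with $\bar\Phi(z)=\alpha/2$. Taking $\varrho=1$ gives asymptotic coverage of at least $1-\alpha$, with no margin or rate condition. If the learner is accurate and the two scores are nonnegatively correlated, the asymptotic coverage is at most $1-\alpha+\alpha^2/4$. In that case, ignoring the dependence between the bounds overcovers by less than $0.001$ at $\alpha=0.05$.

\section{Discussion}

For the lower bound, stabilizing matrices with a constant tilt reproduce the scalar procedure. A changing tilt is what sets them apart, and it is also what breaks their guarantee. We therefore recommend stabilizing each bound separately. This uses the same model fits and only the diagonal of each covariance estimate.

Our results are asymptotic. The leak has a small constant in our examples, where the upper rule is also harder to learn than the lower one, so it may become visible only in very large samples. The results do not conflict with the good coverage in the simulations of \citet{deAguas}, and they do not show that any empirical finding there is wrong. Our positive results assume a known propensity score, and an estimated one would require control of the usual product remainder. Finally, outside the equality case, Proposition~\ref{p:aperture} determines the excess error only up to a factor that depends on $z$. Its exact value is a stochastic control problem that we leave open.

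\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{Audibert} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \textit{Annals of Statistics}, 35, 2007.
\bibitem[Chamberlain and Leamer(1976)]{Chamberlain} G. Chamberlain and E. E. Leamer. Matrix weighted averages and posterior bounds. \textit{Journal of the Royal Statistical Society B}, 38, 1976.
\bibitem[Copas et~al.(2018)]{Copas} J. B. Copas, D. Jackson, I. R. White, and R. D. Riley. The role of secondary outcomes in multivariate meta-analysis. \textit{Journal of the Royal Statistical Society C}, 67, 2018.
\bibitem[de~Aguas et~al.(2025)]{deAguas} J. de Aguas, S. Krumscheid, J. Pensar, and G. Biele. The probability of tiered benefit: Partial identification with robust and stable inference. \textit{Conference on Causal Learning and Reasoning}, 2025. We refer to the arXiv version of February 2025.
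\bibitem[Erd\H{o}s(1945)]{Erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \textit{Bulletin of the American Mathematical Society}, 51, 1945.
\bibitem[Ethier and Kurtz(1986)]{EK} S. N. Ethier and T. G. Kurtz. \textit{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem[Hirano and Porter(2012)]{Hirano} K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. \textit{Econometrica}, 80, 2012.
\bibitem[James and Venables(1993)]{James} A. T. James and W. N. Venables. Matrix weighting of several regression coefficient vectors. \textit{Annals of Statistics}, 21, 1993.
\bibitem[Ji et~al.(2023)]{Ji} W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
\bibitem[Karlin(1967)]{Karlin} S. Karlin. Central limit theorems for certain infinite urn schemes. \textit{Journal of Mathematics and Mechanics}, 17, 1967.
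\bibitem[Khamaru et~al.(2021)]{Khamaru} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
\bibitem[Leiner et~al.(2025)]{Leiner} J. Leiner, R. Dunn, and A. Ramdas. Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218, 2025.
\bibitem[Lin et~al.(2023)]{Lin} L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.
\bibitem[Lu et~al.(2018)]{Lu} J. Lu, P. Ding, and T. Dasgupta. Treatment effects on ordinal outcomes: Causal estimands and sharp bounds. \textit{Journal of Educational and Behavioral Statistics}, 43, 2018.
\bibitem[Luedtke and van~der Laan(2016)]{LvdL16} A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \textit{Annals of Statistics}, 44, 2016.
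\bibitem[Luedtke and van~der Laan(2018)]{LvdL18} A. R. Luedtke and M. J. van der Laan. Parametric-rate inference for one-sided differentiable parameters. \textit{Journal of the American Statistical Association}, 113, 2018.
\bibitem[Proschan and Hunsberger(1995)]{Proschan} M. A. Proschan and S. A. Hunsberger. Designed extension of studies based on conditional power. \textit{Biometrics}, 51, 1995.
\bibitem[Revuz and Yor(1999)]{RY} D. Revuz and M. Yor. \textit{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem[Robins(2004)]{Robins} J. M. Robins. Optimal structural nested models for optimal sequential decisions. \textit{Proceedings of the Second Seattle Symposium in Biostatistics}, 2004.
\bibitem[Slepian(1962)]{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \textit{Bell System Technical Journal}, 41, 1962.
\bibitem[Zhang et~al.(2021)]{Zhang} K. W. Zhang, L. Janson, and S. A. Murphy. Statistical inference with M-estimators on adaptively collected data. \textit{Advances in Neural Information Processing Systems}, 2021.
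\end{thebibliography}

\appendix
\section{Proofs and derivations}

We write $\Rightarrow$ for convergence in distribution and $e_1,e_2,\dots$ for the coordinate vectors. At $\wh\eta=\eta$, put $D_k^R:=\phi_k^R-R_k(W)$ and $D_k^S:=\phi_k^S-S_k(W)$. These residuals have mean zero given $(W,A)$, and $D_k^RD_{k'}^S=0$. Because the scores are bounded, and Lipschitz in $\wh\eta$ for a fixed rule,
\begin{equation}\label{e:lip}
\|\Sigma(\wh\eta,\rho')-\Sigma(\eta,\rho)\|\leq C\big(\|\wh\eta-\eta\|_{L^1(P_W^*)}+P_W^*(\rho'\neq\rho)\big).
\end{equation}

\subsection{Proof of Proposition~\ref{p:identity}}\label{app:identity}

By the Cayley--Hamilton theorem, $\Sigma^{1/2}$ is a positive multiple of $\Sigma+\sqrt{\det\Sigma}\,\Id$. Inverting gives $\kappa_j=-(T_j)_{12}/(T_j)_{22}$, and hence $\bar\kappa=-M_{12}/M_{22}$. The first row of $M^{-1}$ is therefore $(M_{22}/\det M)(1,\bar\kappa)$. Multiplying it by the second column $(T_j)_{22}(-\kappa_j,1)^\top$ of $T_j$ gives \eqref{e:weight}. Since $\wh\Omega_{11}=N\|M^{-1}e_1\|^2$, normalizing the same row gives \eqref{e:pivot}.

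Suppose all tilts equal $\kappa$, and let $u=u(\kappa)$. The vector $\wh\Sigma_j^{1/2}e_1$ has direction $u$ and length $\wh\sigma_{j1}$, so $T_ju=e_1/\wh\sigma_{j1}$. Summing gives $M^{-1}e_1=u/\sum_j\wh\sigma_{j1}^{-1}$. As the matrices are symmetric, substitution yields \eqref{e:scalar}. \qed

\subsection{Three lemmas}

\begin{lemma}\label{l:mart}
For a consistent learner, $\sum_j\tau(\wh\Sigma_j)\xi_j=O_\pr(\sqrt n)$ for every continuous $\tau$. The process $Z_n(s):=N^{-1/2}\sum_{j<l+sN}T_j\xi_j$, $s\in[0,1]$, converges weakly to a standard planar Brownian motion $Z(s)$.
\end{lemma}

\begin{proof}
Set a summand to zero whenever $\wh\Sigma_j\succeq c\Id$ fails. This change is predictable, and with probability tending to one it affects no summand. The summands are now uniformly bounded martingale differences, which gives the first claim. Also $\max_j\|T_j\Sigma_jT_j-\Id\|\to0$ in probability. Thus $Z_n$ has jumps of size $O(N^{-1/2})$ and predictable covariation tending to $s\Id$. The martingale functional central limit theorem \citep[Theorem 7.1.4]{EK} gives the second claim.
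\end{proof}

In particular, if the learner is consistent and all $a_j$ vanish with probability tending to one, then
\begin{equation}\label{e:error}
\wh\Lambda-\Lambda=L_n+O_\pr(n^{-1/2}).
\end{equation}

\begin{lemma}\label{l:steer}
Under Assumption~\ref{a:int}, fix $\Sigma^0,\dots,\Sigma^m\in\cS$ and $\mathcal F_j$-measurable indices $i_j\in\{0,\dots,m\}$. There is an accurate learner with $a_j=b_j=0$, $\|\wh\eta_j-\eta\|_\infty\leq1/n$, and $\max_j\|\wh\Sigma_j-\Sigma^{i_j}\|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\epsilon(w):=n^{-1}\min_k\min\{R_k,1-R_k,S_k,1-S_k\}(w)$. Given an optimal rule, set
\[
\wh R_k=R_k+\epsilon(\lambda_k+\upsilon_k-1),\qquad \wh S_k=S_k+\epsilon(\lambda_k-\upsilon_k).
\]
Then $\wh g_k=g_k+\epsilon(2\lambda_k-1)$ and $\wh h_k=h_k+\epsilon(2\upsilon_k-1)$, so this candidate induces the given rule. At step $j$, use the candidate for a fixed rule with covariance $\Sigma^{i_j}$. For each $n$ there are only $m+1$ candidates, all deterministic. Hoeffding's inequality and a union bound give $\max_j\|\wh\Sigma_j-\Sigma_j\|=O_\pr(\sqrt{\log n/n})$, and \eqref{e:lip} completes the proof.
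\end{proof}

\begin{lemma}\label{l:convex}
If $W$ has no atoms, the set $\{\Sigma(\eta,\rho):\rho\text{ optimal}\}$ is convex. Hence so is $\cS$.
\end{lemma}

\begin{proof}
Let $\Gamma_\rho(w):=\E[\psi\psi^\top\mid W=w]$ for $\psi=\psi(O;\eta,\rho)$. Take optimal rules $\rho,\rho'$ and $t\in[0,1]$. Lyapunov's convexity theorem gives a set $E$ with $\int_E(\Gamma_\rho-\Gamma_{\rho'})\,dP_W^*=t\int(\Gamma_\rho-\Gamma_{\rho'})\,dP_W^*$. The rule equal to $\rho$ on $E$ and to $\rho'$ elsewhere is optimal. All three scores have mean $\Psi$, so its covariance is $t\Sigma(\eta,\rho)+(1-t)\Sigma(\eta,\rho')$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:rate}}\label{app:rate}

\textit{Part (i).} If $\|\wh\eta_j-\eta\|_\infty\leq r$, a rule can be wrong only where the corresponding $|g_k|$ or $|h_k|$ is at most $2r$. By Assumption~\ref{a:margin}, uniformly in $j$,
\[
P_W^*(\rho_j\neq\rho^*)=O_\pr(r_n),\qquad a_j+b_j=O_\pr(r_n^2).
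\]
By \eqref{e:lip}, $\wh\Sigma_j=\Sigma^*+O_\pr(r_n)$ uniformly in $j$. So the learner is consistent, and $NM^{-1}T_j=\Id+O_\pr(r_n)$. Therefore
\[
\sqrt N\binom{\wh\Lambda-\Lambda}{\wh\Upsilon-\Upsilon}=NM^{-1}Z_n(1)+N^{-1/2}\sum_j\binom{-a_j}{b_j}+O_\pr(\sqrt n\,r_n^3).
\]
The first term converges to $N(0,\Sigma^*)$ by Lemma~\ref{l:mart}. The second moves both estimates outwards, and the third vanishes. Since $N\wh\Omega\to\Sigma^*$, the quantity $\sqrt N\wh s$ converges in probability to the $1-\alpha/2$ quantile of $\max\{G_1,-G_2\}$ under $N(0,\Sigma^*)$. The claim follows.

\textit{Part (ii).} Let $W$ be uniform on $[-1,1]$, and take
\[
p=\tfrac14,\qquad R_1(w)=\tfrac34+\tfrac w8,\qquad S_1(w)=\tfrac34-\tfrac w8 .
\]
Then $g_1=1/2$ and $h_1=w/4$. Since $g_1>0$, the potential outcomes can be coupled so that $Y^1\geq Y^0$. This gives $\PB=\Lambda=1/2$.

Put $\delta_j:=r_nl/j$, $\wh R_{j1}:=R_1-\delta_j/8$ and $\wh S_{j1}:=S_1+\delta_j/8$. The rules are $\lambda_{j1}=1$ and $\upsilon_{j1}=\I[w>\delta_j]$, so $a_j=0$ and $b_j=\delta_j^2/16$.

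We next expand $\Sigma_j$. The difference $\psi(O;\wh\eta_j,\rho_j)-\psi(O;\eta,\rho_j)$ equals $A-p$ times a function of $W$ of size $O(\delta_j)$. It is uncorrelated with $\psi(O;\eta,\rho_j)$, whose mean given $(W,A)$ depends only on $W$. Hence $\Sigma_j=\Sigma(\eta,\rho_j)+O(\delta_j^2)$. Let $v_0:=R_1(1-R_1)/(1-p)$ and $v_1:=S_1(1-S_1)/p$. For the rule with cutoff $\delta$, the entries of $\Sigma(\eta,\rho)$ are
\begin{gather*}
\Sigma_{11}=\E[v_0+v_1],\qquad \Sigma_{12}=\E\big[v_0\I[W\leq\delta]+v_1\I[W>\delta]\big],\\
\Sigma_{22}=\Sigma_{12}+\Var\big(R_1\I[W\leq\delta]+S_1\I[W>\delta]\big).
\end{gather*}
At $\delta=0$ these equal $35/36$, $41/72$ and $41/72+1/768$. So $\Sigma^*$ is positive definite and Assumption~\ref{a:margin} holds. The last variance changes by $O(\delta^2)$, while $v_0(0)=1/4$ and $v_1(0)=3/4$. Thus
\[
\Sigma_j=\Sigma^*-\frac{\delta_j}{4}\begin{pmatrix}0&1\\1&1\end{pmatrix}+O(\delta_j^2).
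\]
Along this direction the positive numerator of the tilt decreases. Its denominator increases, since the determinant has derivative $-(\Sigma^*_{11}-2\Sigma^*_{12})/4=1/24$. So the tilt has derivative $-c<0$.

The candidates are deterministic, so Hoeffding's inequality gives $\max_j\|\wh\Sigma_j-\Sigma_j\|=O_\pr(\sqrt{\log n/n})=o_\pr(r_n)$. The learner therefore has rate $r_n$. Uniformly in $j$, we have $\kappa_j=\kappa(\Sigma^*)-c\delta_j+o_\pr(r_n)$ and $Nq_j=1+o_\pr(1)$. Also $\gamma\to\gamma^*>0$ in probability. Let $X:=t_0/U$ with $U$ uniform on $[t_0,1]$. Then \eqref{e:leak} gives
\[
r_n^{-3}L_n\to\frac{c\gamma^*}{16}\Cov(X,X^2)>0\quad\text{in probability}.
\]
As $\sqrt n\,r_n^3\to\infty$, equation \eqref{e:error} shows that $\pr(\wh\Lambda-\wh s>\PB)\to1$. \qed

\subsection{Proof of Proposition~\ref{p:aperture} and Example 1}\label{app:aperture}

Let $G$ be a standard planar Gaussian vector and $U$ a closed subset of the unit circle. Let $d(x)$ be the angular distance from the direction $x$ to $U$. Polar coordinates give
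\[
\pr\Big(\max_{u\in U}\langle u,G\rangle>z\Big)=\frac1{2\pi}\int_{d(x)<\pi/2}\exp\Big(-\frac{z^2}{2\cos^2d(x)}\Big)dx .
\]
For a single point this is $\bar\Phi(z)$. Consequently it equals
\begin{align}
&\bar\Phi(z)+\frac{\omega}{2\pi}e^{-z^2/2}&&\text{for an arc of length }\omega\leq\pi,\label{e:arc}\\
&\bar\Phi(z)+\frac1\pi\int_0^\varphi e^{-z^2/(2\cos^2x)}\,dx&&\text{for two points at angle }2\varphi\leq\pi.\label{e:two}
\end{align}

\textit{Upper bound.} Take an accurate learner. Let $\rho_j'$ be the optimal rule that breaks ties as $\rho_j$ does. For every $\delta>0$, Markov's inequality gives
\[
P_W^*(\rho_j\neq\rho_j')\leq\sum_k\big[\pr(0<|g_k(W)|\leq\delta)+\pr(0<|h_k(W)|\leq\delta)\big]+C\delta^{-2}\|\wh\eta_j-\eta\|_{L^2}^2 .
\]
Let $n\to\infty$ and then $\delta\to0$. By \eqref{e:lip}, $\max_j\|\wh\Sigma_j-\Sigma(\eta,\rho_j')\|\to0$ in probability. With probability tending to one, all these matrices lie in a fixed compact set of positive definite matrices. On that set $\kappa$ is uniformly continuous.

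Let $U$ be the closed arc of length $\omega$ spanned by the directions $u(\kappa(\Sigma))$, $\Sigma\in\cS$. Since $\bar\kappa$ is a convex combination of the $\kappa_j$, the distance from $u(\bar\kappa)$ to $U$ is $o_\pr(1)$. By \eqref{e:pivot} and accuracy,
\[
t_n\leq\max_{u\in U}\langle u,Z_n(1)\rangle+o_\pr(1).
\]
Lemma~\ref{l:mart} and \eqref{e:arc} give the upper bound. If $\omega=0$, the display holds with equality and $V(z)=\bar\Phi(z)$.

\textit{Lower bound.} For a matrix $T$, put $v(T):=(T_{22},-T_{12})^\top$. This map is linear, and $u(\bar\kappa)$ is the direction of $v(M)$. Take $\Sigma^0,\Sigma^1\in\cS$ such that the vectors $v^i:=v((\Sigma^i)^{-1/2})$ make an angle $\omega'>0$. Label them so that $\|v^1\|\geq\|v^0\|$. Let $u^0$ and $u^1$ be the directions of $v^0$ and $v^0+v^1$. By the labeling, the angle $\theta$ between them satisfies $\omega'/2\leq\theta<\pi$.

Apply Lemma~\ref{l:steer} as follows. Use $\Sigma^0$ for the first half of the steps. Then let $I\in\{0,1\}$ maximize $\langle u^i,Z_n(1/2)\rangle$, and use $\Sigma^I$ for the second half. This gives $u(\bar\kappa)=u^I+o_\pr(1)$. The increment $Z(1)-Z(1/2)$ is rotation invariant and independent of $Z(1/2)$. By Lemma~\ref{l:mart} and the continuous mapping theorem,
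\[
t_n\Rightarrow\max_{i=0,1}\big\{\langle u^i,Z(1/2)\rangle+G_0/\sqrt2\big\},
\]
where $G_0\sim N(0,1)$ is independent of $Z(1/2)$. The two variables in the maximum are standard Gaussian, with correlation $(1+\cos\theta)/2$. Writing this correlation as $\cos2\varphi$, we get
\[
\varphi=\arcsin\frac{\sin(\theta/2)}{\sqrt2}\geq\arcsin\frac{\sin(\omega'/4)}{\sqrt2}\geq\frac{\omega'}6 .
\]
The last step holds because the middle expression is concave in $\omega'\in[0,\pi]$, with values $0$ and $\pi/6$ at the endpoints. On $[0,\omega'/6]$ we have $\cos^2x\geq3/4$. So \eqref{e:two} gives $V(z)\geq\bar\Phi(z)+\omega'e^{-2z^2/3}/(6\pi)$. Now let $\omega'$ approach $\omega$.

\textit{Equality case.} Take $\Sigma^1,\dots,\Sigma^m\in\cS$ with distinct tilts, and define $v^i$ as above. Put $u^i:=v^i/\|v^i\|$. By Lemma~\ref{l:convex} and the rule with zero covariance, $\epsilon\Sigma^i\in\cS$ for $0<\epsilon\leq1$. Use $\Sigma^1$ for a fraction $s<1$ of the steps. Then let $I$ maximize $\langle u^i,Z_n(s)\rangle$, and use $\epsilon\Sigma^I$ for the rest.

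The limit of $t_n$ is the projection of $Z(1)$ onto the direction of $sv^1+(1-s)\epsilon^{-1/2}v^I$, with $I$ now computed from $Z(s)$. As $\epsilon\to0$ and then $s\to1$, this tends almost surely to $\max_i\langle u^i,Z(1)\rangle$. Hence $V(z)\geq\pr(\max_i\langle u^i,Z(1)\rangle>z)$. As $\cS$ is convex, its directions fill the interior of the arc $U$. Refining the finite set gives \eqref{e:arc}. \qed

\textit{Example 1.} Here $R_1=R_2=S_1=S_2=1/2$, so all $g_k$ and $h_k$ vanish. Also $D_2^R=-D_1^R$ and $D_2^S=D_1^S$. With $D_\pm:=D_1^S\pm D_1^R$, the score is
\[
\psi=(\lambda_1D_++\lambda_2D_-,\ \ 1+\upsilon_1D_-+\upsilon_2D_+)^\top .
\]
The zero rule has zero covariance. The variables $D_+$ and $D_-$ have equal variances and correlation $1-2p$. Mix the rules with scores $(D_+,1+D_-)$ and $(D_+,1+D_+)$, as in Lemma~\ref{l:convex}. This shows that $\cS$ contains matrices with equal diagonal entries and any correlation $\varrho\in[1-2p,1)$. For such a matrix, $\arctan\kappa=\frac12\arcsin\varrho$. Hence $\omega\geq\pi/4+\frac12\arcsin(2p-1)=\arcsin\sqrt p$.

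\subsection{Proof of Proposition~\ref{p:zero}}\label{app:zero}

Clearly (iii) implies (i) and (ii). A common tilt or correlation of zero means that all the matrices are diagonal. For the remaining cases, recall that $\cS$ is convex.

If the common tilt is $\kappa\neq0$, then $\sqrt{\det\Sigma}=\Sigma_{12}/\kappa-\Sigma_{11}$ is affine on $\cS$. Equality in Minkowski's determinant inequality forces any two members to be proportional. If the common correlation is $\varrho\neq0$, then $\sqrt{\Sigma_{11}\Sigma_{22}}=\Sigma_{12}/\varrho$ is affine on $\cS$. Equality in the Cauchy--Schwarz inequality forces proportional diagonals, and hence proportional matrices.

For the last claim, take an optimal rule with covariance $\Sigma\in\cS$. Within the stated event, choose a set $E$ of small positive probability on which $\lambda_1$ is constant, and reverse $\lambda_1$ on $E$. The new rule is optimal, and by \eqref{e:lip} its covariance $\Sigma'$ is still positive definite. The upper score is unchanged, and the lower score changes by $\pm\I[W\in E](D_1^R+D_1^S)$. On $E$ we have $h_1=2R_1-1<0$, so $\upsilon_1=0$. There, the conditional covariance of $D_1^R+D_1^S$ with the upper score is
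\[
\frac{R_1\big(1-\sum_{k:\upsilon_k=0}R_k\big)}{1-p}+\frac{(1-S_1)\sum_{k:\upsilon_k=1}S_k}{p}>0 .
\]
Thus $\Sigma_{22}'=\Sigma_{22}$ and $\Sigma_{12}'\neq\Sigma_{12}$, which rules out (iii). \qed

\subsection{Proof of Proposition~\ref{p:dim}}\label{app:dim}

The vectors $T_j(\psi_j-\Psi)$ are independent standard Gaussians. So $Z:=N^{-1/2}\sum_jT_j(\psi_j-\Psi)$ is standard Gaussian, and $t_n=\langle u,Z\rangle$ where $u$ is the direction of $M^{-1}e_1$.

The positive definite matrices with condition number at most $r$ form a convex cone $\mathcal C$ that is closed under inversion. Hence $M^{-1}\in\mathcal C$. The Kantorovich inequality states that $\langle e_1,Qe_1\rangle\geq\frac{2\sqrt r}{1+r}\|Qe_1\|$ for all $Q\in\mathcal C$, with equality for some $Q\in\mathcal C$. So $u\in U_r$, which gives the upper bound.

Conjugate an extremal $Q$ by orthogonal maps that fix $e_1$, and mix it with $\Id$. This shows that every point of $U_r$ is the direction of $Qe_1$ for some $Q\in\mathcal C$. Fix a finite subset of $U_r$, and use $T_j=\Id$ at all steps but the last. Choose the point of the subset that has the largest inner product with the sum of the $\psi_j-\Psi$ so far. At the last step use $T_j=mQ^{-1}$, with the corresponding $Q$. Let $m\to\infty$, then $N\to\infty$, and then refine the subset. This gives the lower bound.

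The same argument applies to $|t_n|$, with $\max_{u\in U_r}|\langle u,Z\rangle|$ in place of the maximum. This quantity increases to $\|Z\|$ as $r\to\infty$, and $|t_n|\leq\|Z\|$ always holds. \qed

\subsection{Proof of Proposition~\ref{p:arcsine}}\label{app:arcsine}

\textit{Step 1: the covariance estimates.} With probability tending to one, the following statements hold for all $j\geq l$.
\begin{itemize}
\item Both arms have been observed on the responsive level, where the score is $(1,1)^\top$.
\item On the immune level, $\upsilon_{j1}=1$. We write $\lambda_j$ for the value of $\lambda_{j1}$ there.
\item On a rare level, $\wh S_{j1}=\lambda_{j1}=0$. Also $\wh R_{j1}=\upsilon_{j1}=1$ if an untreated unit has been observed there, and both are $0$ otherwise. In either case, all past units of that level have score $(0,0)^\top$.
\end{itemize}
It follows that $a_j=0$. Since $h_1=1$ on the rare levels, $b_j$ is the total probability of the rare levels with no untreated unit among the first $j$ observations.

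At the true $\eta$, the score on the immune level is $(\lambda(D_1^R+D_1^S),\ 1/4+D_1^S)^\top$, and both residuals have conditional variance $3/8$. With $\Psi=(1/3,5/12)^\top$, the overall covariances for $\lambda=0$ and $\lambda=1$ are
\[
\Sigma^0=\frac1{72}\begin{pmatrix}16&14\\14&22\end{pmatrix},\qquad
\Sigma^1=\frac1{72}\begin{pmatrix}34&23\\23&22\end{pmatrix}.
\]
Their tilts are $\kappa^0=14/(16+\sqrt{156})>0.49$ and $\kappa^1=23/(34+\sqrt{219})<0.48$.

For each value of $\lambda_j$, the matrix $\wh\Sigma_j$ is a smooth function of finitely many sample frequencies, with the rare levels pooled. Kolmogorov's maximal inequality gives $\max_j\|\wh\Sigma_j-\Sigma^{\lambda_j}\|=O_\pr(n^{-1/2})$.

\textit{Step 2: the regret.} This is a missing-mass calculation of the type in \citet{Karlin}. Write $\mu_w=cw^{-s}$ with $s=1/(1-\beta)>1$. The substitution $w=j^{1-\beta}y$ and dominated convergence give
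\[
j^\beta\sum_w\mu_w(1-\mu_w/2)^j\to C_\beta:=\int_0^\infty cy^{-s}e^{-cy^{-s}/2}\,dy\in(0,\infty).
\]
The sum is the expected mass of the rare levels with no untreated unit. The indicators of these levels are negatively correlated. So the variance of that mass is at most $\sum_w\mu_w^2e^{-j\mu_w/2}\leq1/j$. Since $\beta<1/2$, we obtain $n^\beta b_{\lfloor nt\rfloor}\to C_\beta t^{-\beta}$ in probability. The convergence is uniform on $[t_0,1]$, because the mass decreases in $j$.

Step 1 and \eqref{e:lip} now show that the learner is consistent. As $a_j=0$, the scalar pivot is $N^{-1/2}\sum_j\xi_{j1}/\wh\sigma_{j1}$. It converges to $N(0,1)$ by the argument of Lemma~\ref{l:mart}.

\textit{Step 3: the leak.} Let $T^i:=(\Sigma^i)^{-1/2}$. Let $\bar\lambda$ and $\bar b$ be the ordinary averages of $\lambda_j$ and $b_j$, and put $\bar T(x):=(1-x)T^0+xT^1$. Then $T^{\lambda_j}=\bar T(\bar\lambda)+(\lambda_j-\bar\lambda)(T^1-T^0)$. Direct multiplication gives
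\[
F(x):=\big(\bar T(x)^{-1}(T^1-T^0)\big)_{12}=\frac{T^0_{22}T^1_{22}(\kappa^0-\kappa^1)}{\det\bar T(x)},
\]
which is continuous and positive on $[0,1]$. Replacing $T_j$ by $T^{\lambda_j}$ changes $L_n$ by $O_\pr(n^{-1/2})$. So \eqref{e:error} becomes
\begin{equation}\label{e:arcs}
\wh\Lambda-\PB=F(\bar\lambda)\,\frac1N\sum_j\lambda_j(b_j-\bar b)+O_\pr(n^{-1/2}).
\end{equation}

\textit{Step 4: the limit.} Each arm of the immune level holds a share of the sample that tends almost surely to $1/6$. On that level, uniformly in $j$,
\[
j\,\wh g_{j1}=3\sum_{i\leq j}\I[W_i\text{ immune}]\,(D_1^R+D_1^S)(O_i)+o_\pr(\sqrt n).
\]
By Donsker's theorem, $n^{-1/2}\lfloor nt\rfloor\wh g_{\lfloor nt\rfloor,1}$ converges on $[t_0,1]$ to a positive multiple of a Brownian motion $B_t$. Recall that $\lambda_j=\I[\wh g_{j1}>0]$. Let $f(t)$ be $t^{-\beta}$ minus its average over $[t_0,1]$. The zero set of $B$ has Lebesgue measure zero, so the continuous mapping theorem applies to \eqref{e:arcs}. It gives
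\[
n^\beta(\wh\Lambda-\PB)\Rightarrow L:=\frac{C_\beta\,J}{1-t_0}\,F\Big(\frac1{1-t_0}\int_{t_0}^1\I[B_t>0]\,dt\Big),\qquad J:=\int_{t_0}^1\I[B_t>0]f(t)\,dt .
\]

\textit{Step 5: the sign of $J$.} We use three classical facts \citep{RY}. The event $\mathcal E$ that $B$ has a zero in $(t_0,1)$ has probability $(2/\pi)\arccos\sqrt{t_0}$. The zero set has no isolated points. Given $|B|$, the signs of the excursions are independent and fair.

Since $f$ integrates to zero, $J=\frac12\int_{t_0}^1\operatorname{sgn}(B_t)f(t)\,dt$. So $J$ is symmetric, and $J=0$ off $\mathcal E$. On $\mathcal E$, infinitely many excursion intervals lie inside $(t_0,1)$. As $f$ is strictly decreasing, it integrates to zero over at most one of them. Given $|B|$, the variable $J$ is therefore a series of independent signs with infinitely many nonzero coefficients.

A sum of $m$ such terms has no atom larger than $\binom m{\lfloor m/2\rfloor}2^{-m}$ \citep{Erdos}. Conditioning on the other signs and letting $m\to\infty$ shows that $J\neq0$ almost surely on $\mathcal E$. Thus $\pr(L>0)=\pr(L<0)=\pr(\mathcal E)/2$.

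\textit{Step 6: coverage.} For any margin $s_n=o(n^{-\beta})$, including $\wh s$, the portmanteau theorem gives
\[
\liminf_n\pr(\wh\Lambda-\PB>s_n)\geq\tfrac12\pr(\mathcal E),\qquad \liminf_n\pr(\wh\Lambda-\PB<-s_n)\geq\tfrac12\pr(\mathcal E).
\]
The first inequality proves the bound for $\mathcal I_n$.

Now suppose that $\sqrt n\,s_n\to\infty$ as well. The main term of \eqref{e:arcs} vanishes when $\lambda_j$ is constant in $j$. This event has limit inferior probability at least $1-\pr(\mathcal E)$, because the paths bounded away from zero on one side form an open set. Hence $\limsup_n\pr(|\wh\Lambda-\PB|>s_n)\leq\pr(\mathcal E)$, and both probabilities above converge to $\pr(\mathcal E)/2$. Finally, $\wh\Upsilon\to5/12>\PB$ in probability, so misses at the upper end are negligible. \qed

\subsection{Proof of Proposition~\ref{p:weights}}\label{app:weights}

\textit{Parts (i) and (ii).} Take $\Sigma^0,\Sigma^1\in\cS$ such that the matrices $\tau^i:=\tau(\Sigma^i)$ have nonparallel second columns. Let $\bar\tau$ be their average. The numbers $(\bar\tau^{-1}\tau^0)_{12}$ and $(\bar\tau^{-1}\tau^1)_{12}$ sum to zero. They are not zero, for otherwise both second columns would be multiples of $\bar\tau e_2$. Label the matrices so that $c:=(\bar\tau^{-1}\tau^0)_{12}>0$.

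Start from the learner of Lemma~\ref{l:steer} that uses $\Sigma^0$ for the first half of the steps and $\Sigma^1$ for the second half. Choose $k$ and $\delta>0$ with $\pr(|h_k(W)|\geq\delta)>0$. For large $n$, choose a set $E_n\subseteq\{|h_k|\geq\delta\}$ of probability $n^{-1/4}$. During the first half, reverse $\upsilon_k$ on $E_n$ and keep all other rules. This is possible because any pair $(\lambda_k,\upsilon_k)$ is induced by
\[
\wh R_k=\tfrac12+\tfrac14(\lambda_k+\upsilon_k-1),\qquad \wh S_k=\tfrac12+\tfrac14(\lambda_k-\upsilon_k).
\]
By \eqref{e:lip} and Hoeffding's inequality, the modified learner is consistent and its covariance estimates have the same limits as before. All $a_j$ vanish. The upper regret is a constant $b\geq\delta n^{-1/4}$ in the first half and zero in the second. By Lemma~\ref{l:mart},
\[
\wh\Lambda^\tau-\Lambda=\big(c/2+o_\pr(1)\big)\,b+O_\pr(n^{-1/2}),
\]
which proves (i). For (ii), use the entry $(2,1)$ and reverse a rule $\lambda_k$ instead. The sign changes because $a_j$ enters \eqref{e:decomp} negatively.

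\textit{Part (iii).} Suppose that neither hypothesis holds, and fix $\Sigma^0\in\cS$. For each $\Sigma\in\cS$, we then have $\tau(\Sigma)=\tau(\Sigma^0)D$ with $D$ diagonal. The diagonal of $D$ is positive, since otherwise a convex combination of $\tau(\Sigma)$ and $\tau(\Sigma^0)$ would be singular. For a whitening,
\[
\Sigma=\tau(\Sigma)^{-1}\tau(\Sigma)^{-\top}=D^{-1}\Sigma^0D^{-1}.
\]
So the correlation is constant on $\cS$, and $\omega=0$ by Proposition~\ref{p:zero}. \qed

\subsection{Proof of Proposition~\ref{p:scalar}}\label{app:scalar}

Let $X_j:=(\xi_{j1}(\Sigma_j)_{11}^{-1/2},\ -\xi_{j2}(\Sigma_j)_{22}^{-1/2})^\top$ and $\bar X:=N^{-1/2}\sum_jX_j$. Replacing estimated by true standard deviations changes each noise sum by a martingale whose predictable variation tends to zero. By Lenglart's inequality,
\[
\frac{\wh\Psi_1^{\rm sc}-\Lambda}{{\rm se}_1}=\bar X_1-\frac1{\sqrt N}\sum_j\frac{a_j}{\wh\sigma_{j1}}+o_\pr(1),\qquad
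\frac{\Upsilon-\wh\Psi_2^{\rm sc}}{{\rm se}_2}=\bar X_2-\frac1{\sqrt N}\sum_j\frac{b_j}{\wh\sigma_{j2}}+o_\pr(1).
\]
The region contains $[\Lambda,\Upsilon]$ exactly when both ratios are at most $z$. The regret terms are nonpositive, and they are $o_\pr(1)$ for an accurate learner. It therefore suffices to study $\bar X$.

Whenever the variance or correlation hypothesis fails at step $j$, replace $X_j$ by an independent pair of fair signs with correlation $-\varrho$. With probability tending to one this changes nothing. The $X_j$ are now bounded martingale differences. They have unit conditional variances and conditional correlation $-\varrho_j$, with $\varrho_j$ on the assumed side of $\varrho$.

Let $f$ be smooth and nonincreasing, falling from $1$ to $0$ on a short interval next to $z$. Let $G$ be a standard Gaussian pair with correlation $-\varrho$, and define
\[
v(s,x):=\E\big[f(x_1+\sqrt{1-s}\,G_1)\,f(x_2+\sqrt{1-s}\,G_2)\big].
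\]
This function has bounded derivatives and satisfies $\partial_sv+\frac12(\partial_{11}v+\partial_{22}v)-\varrho\,\partial_{12}v=0$. Also $\partial_{12}v\geq0$, because $f'\leq0$. Taylor expansion along the partial sums of $\bar X$ gives
\[
\E[f(\bar X_1)f(\bar X_2)]-v(0,0)=\frac1N\sum_j\E\Big[(\varrho-\varrho_j)\,\partial_{12}v\Big(\frac{j-l}N,\ \frac1{\sqrt N}\sum_{l\leq i<j}X_i\Big)\Big]+O(N^{-1/2}).
\]
The sum is nonnegative in case (i) and nonpositive in case (ii). Let $f$ approach $\I[\,\cdot\leq z]$ from below in the first case and from above in the second. Then $v(0,0)\to H_z(\varrho)$, which proves both claims. \qed

\subsection{The version with a batch-averaged plug-in term}\label{app:printed}

Let $m_j(w):=\sum_k(\max\{0,\wh g_{jk}\},\ \min\{\wh R_{jk},\wh S_{jk}\})^\top(w)$ be the plug-in prediction. The printed algorithm of \citet{deAguas} uses the same matrices $T_j$, but adds $j^{-1}\sum_{i\leq j}m_j(W_i)-m_j(W_{j+1})$ to $\psi_j$. This term is a bounded martingale difference plus
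\[
\Delta_j:=\frac1j\sum_{i\leq j}m_j(W_i)-\int m_j\,dP_W^* .
\]
It changes the estimator by $O_\pr(n^{-1/2})+O_\pr(\max_j\|\Delta_j\|)$.

In Example 2, $m_j$ vanishes on the rare levels, so $\max_j\|\Delta_j\|=O_\pr(n^{-1/2})$ and \eqref{e:arcs} is unchanged. In Proposition~\ref{p:rate}(ii), $m_j$ is deterministic and uniformly within $O(r_n)$ of a fixed function. The inequalities of Kolmogorov and Hoeffding then give
\[
\max_j\|\Delta_j\|=O_\pr\big(n^{-1/2}+r_n\sqrt{\log n/n}\big)=o_\pr(r_n^3).
\]
Both failures of coverage therefore hold for the printed algorithm as well.

\end{document}
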